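# Finite-State Lossy Encoders for Markov Sources: Optimal Order of the Redundancy, and the Exact Constant at Low Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a lossy encoder with $S$ states can approach the rate-distortion function when the decoder is unrestricted. The source is a finite-alphabet Markov chain with positive transition probabilities, and the distortion measure is finite and additive. At every distortion level that exceeds the minimum and has positive rate, the least redundancy is of order $\log\log S/\log S$, although the rate-distortion function itself is generally unknown.

We find the exact coefficient in two cases. For Hamming distortion below Gray's critical level, it is half the entropy rate. For a memoryless source with a unique optimal test channel at the given slope, it is half the entropy of a minimal sufficient statistic. The lower bounds also apply to Merhav's cascade encoders on every individual sequence that is normal for the source. Finally, the $\frac{\log n}{2n}$ converse for block codes under expected distortion extends to these Markov sources, except on a terminal straight segment of the rate-distortion curve.

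## 1. Introduction

We study the memory that a one-pass encoder needs in order to operate near the rate-distortion function $R(D)$. Our starting point is Merhav's model [1], in which a finite-state reproduction encoder feeds a finite-state lossless encoder and the decoder is unconstrained. The bounds in [1] involve the number of states of the lossless stage, while the reproduction stage may be arbitrarily large. We ask what is lost when that stage, or the whole encoder, has only $S$ states. We first review the relevant background.

For block codes and memoryless sources, redundancy is well understood. Pilc [4] and Zhang, Yang and Wei [5] identified the term $\frac{\log n}{2n}$. Sriramu and Wagner [6] found the same term in channel simulation. Fan [7] recently determined the coefficient of variable-length codes for all finite-alphabet memoryless sources. These converses use the product form of the optimal backward channel.

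Much less is known for Markov sources. Gray [8] evaluated $R(D)$ below a critical distortion level. Above it, neither $R(D)$ nor the structure of the optimal test channel is known in general, even for the binary symmetric chain. One relies instead on block approximations [9], [10].

Nor do block-code converses settle the question for sequential encoders. In lossless coding, sequential codes are exponentially better than block codes of equal delay for almost all memoryless sources [11]. A finite-state encoder, in the sense of Ziv and Lempel [2] and Ziv [3], need not have block boundaries or bounded delay. It may postpone some decisions for a very long time, and it may forget information gradually.

In this work we show that, for Markov sources with positive transitions and at interior distortion levels, this freedom does not improve the order of the redundancy. A gap of $\varepsilon$ requires, and is attained with, $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ bits of memory. In the two cases mentioned in the abstract, it does not even improve the leading constant. It is then asymptotically optimal to store the relevant part of a block losslessly until the memory is full, and to quantize it all at once.

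The general converse needs no description of the optimal test channel. Near-optimality alone makes the source approximately Markov given the code output, with errors that are summable over all length scales. A Sperner-type inequality that tolerates these errors then yields the logarithmic loss.

Several ideas are borrowed. The use of antichains for anti-concentration goes back to Erdős [19]. Lemma 4 is an analogue for partial orders of Kesten's inequality [20], and its proof adapts the standard bound on the influences of monotone functions [16]. The random marking in Section 3.5 is a form of pinning [21]. The Kolmogorov–Rogozin inequality was used for memoryless converses in [7]. The noise argument in Section 3.6 is inspired by work on Talagrand's convolution conjecture [22].

Section 2 fixes the model. Section 3 states, discusses and proves the results. Section 4 concludes.

## 2. Notation, Definitions and Objectives

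Random variables are capitalized, and $X_J$ is the restriction of a string $X$ to a set of sites $J$. Logarithms are natural, and code lengths are converted to nats. We write $\mathsf D(\cdot\|\cdot)$ for divergence. The letter $C$ denotes varying constants that depend only on the source, the distortion measure and the slope $\lambda$ defined below.

The source is a stationary Markov chain on a finite alphabet $\mathcal X$, with **all transition probabilities at least $p_0>0$** and entropy rate $\bar H$. Memoryless sources are included. The reproduction alphabet $\mathcal Y$ is finite, and $d:\mathcal X\times\mathcal Y\to[0,d_{\max}]$ is extended additively to strings. Let
$$D_{\min}=\mathbf E\min_y d(X_1,y),\qquad D_{\max}=\min_y\mathbf E\,d(X_1,y).$$
**Throughout, $D>D_{\min}$ and $R(D)>0$.** Fix a supporting line of $R$ at $D$, with slope $-\lambda<0$, and put
$$F=R(D)+\lambda D .$$
Then $F\le\lambda D_{\max}$, and equality requires $R$ to be affine on $[D,D_{\max}]$.

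An *$S$-state encoder* starts in a fixed state and operates by
$$b_t=\mathrm{out}(x_t,s_t)\in\{0,1\}^*,\qquad s_{t+1}=\mathrm{next}(x_t,s_t),$$
where $s_t$ takes at most $S$ values. For each $n$, the decoder is an arbitrary map from the concatenation $B=b_1\cdots b_n$ to $Y^n\in\mathcal Y^n$. Let $R_S(D)$ be the infimum of $\liminf_n \frac1n\mathbf E\,\mathrm{length}(B)$ over all such systems with $\limsup_n\frac1n\mathbf E\,d(X^n,Y^n)\le D$. Our objective is the behavior of
$$\Delta_S=\bigl[R_S(D)-R(D)\bigr]\frac{\log S}{\log\log S}.$$

**Remark 1.** In a *cascade encoder* [1], the first stage is a machine of this form that emits reproduction symbols instead of bits. In every block of some fixed length, it emits as many symbols as it reads, with per-letter distortion at most $D$. The second stage is an information lossless finite-state encoder [2]: its initial state, concatenated output and final state determine its input. Our converses bound $H(B)$ for any finite output alphabet, so they apply directly to the first stage. $\Box$

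Let $\mathcal P_L$ be the set of laws of $L$ consecutive symbols of the chain, with any mixture of rows of the transition matrix as initial law. We use two known facts about $P\in\mathcal P_L$.

**(F1) Duality** [12]. The minimum $F(P)$ of $I(X;Y)+\lambda\mathbf E d(X,Y)$ equals $\min_Q\mathbf E f_Q(X)$, where $f_Q(x)=-\log\sum_yQ(y)e^{-\lambda d(x,y)}$. The minimizing function $f$ satisfies
$$\sum_xP(x)e^{f(x)-\lambda d(x,y)}\le1\quad\text{for all }y\in\mathcal Y^L .$$
Changing one symbol changes $f_Q$ by at most $\lambda d_{\max}$. Moreover, $|F(P)-LF|\le C$. For the stationary law this follows from the Wyner–Ziv bounds [9]. Any other law in $\mathcal P_L$ can be coupled to it at bounded expected Hamming distance.

**(F2) Transportation** [13]. Every law $\nu$ on $\mathcal X^L$ can be coupled to $P$ at expected Hamming distance at most $C\sqrt{L\,\mathsf D(\nu\|P)}$.

Finally, a *window code* of length $L$ consists of $X\sim P\in\mathcal P_L$, a finite-valued random variable $B$ jointly distributed with $X$, and a function $Y\in\mathcal Y^L$ of $B$. Its *excess* is
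$$K=I(X;B)+\lambda\mathbf E d(X,Y)-LF .$$
By (F1), $K\ge-C$.

## 3. Lower Bounds and Achievability

### 3.1 Main results

**Theorem 1.** Under the assumptions of Section 2,
$$0<\liminf_{S\to\infty}\Delta_S\le\limsup_{S\to\infty}\Delta_S\le\bar H .$$

Let $D_c$ be the supremum of the numbers $D'<1-1/|\mathcal X|$ such that the source is the output of the memoryless symmetric channel with error probability $D'$, for some input process. Gray [8] showed that $D_c>0$. For Hamming distortion and $D<D_c$, the symmetric channel with error probability $D$ is the optimal backward channel.

**Theorem 2.** Under the same assumptions, $\lim_{S\to\infty}\Delta_S=H^*/2$ in each of the following cases.

**(a)** The source is memoryless, and $I(X_1;Y_1)+\lambda\mathbf E d(X_1,Y_1)$ has a unique minimizing test channel $W$. Here $H^*=H(T(X_1))$, where $T(a)=W(\cdot|a)$.

**(b)** The distortion measure is Hamming and $0<D<D_c$. Here $H^*=\bar H$.

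**Corollary 1 (block codes).** Suppose that $R$ is not affine on $[D,D_{\max}]$. Then every function $Y^n$ of $X^n$ with $\mathbf E d(X^n,Y^n)\le nD$ satisfies
$$H(Y^n)\ge nR(D)+\left(\tfrac12-o(1)\right)\log n .$$

Call an infinite sequence *normal* for the source if, for every $N$, the empirical distribution of its non-overlapping $N$-blocks converges to the law of $X^N$.

**Corollary 2 (individual sequences).** There is $c>0$ such that, for all large $S$, every cascade encoder whose first stage has at most $S$ states has lower limiting compression ratio at least
$$R(D)+c\,\frac{\log\log S}{\log S}$$
on every normal sequence. Its block length and the size of its second stage are arbitrary. In cases (a) and (b), any $c<H^*/2$ is valid.

**Discussion.** For fair bits, Hamming distortion and $m$ bits of memory, Theorem 2 gives a redundancy of $(1+o(1))\frac{\log_2m}{2m}$ bits at every $D\in(0,1/2)$. In case (a), the map $T$ merges the letters that the test channel does not distinguish. The proof shows that forgetting a linear amount of any other information costs $\frac12\log L$ in a window of length $L$, and so does emitting a linear amount of information. An encoder whose memory overflows must do one or the other.

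Corollary 2 complements [1]. It depends on precisely the parameter that is absent from the bounds there, and no enlargement of the lossless stage removes this loss.

### 3.2 Reduction to one window

A binary output $B$ satisfies $H(B)\le\mathbf E\,\mathrm{length}(B)+O(\log n)$ when its expected length is at most $Cn$, which we may assume. It therefore suffices to bound $H(B)+\lambda\mathbf Ed$. Some care is needed because the decoder does not know when each output symbol was emitted.

**Lemma 1.** Fix $\delta>0$ and $L$. As $n\to\infty$,
$$\frac1n\bigl[H(B)+\lambda\mathbf E d(X^n,Y^n)\bigr]\ge F+\frac{\bar K-C_\delta}{L}-o(1),\tag{1}$$
where $\bar K$ is the mean excess of a mixture of window codes of length $L$, whose mean per-letter distortion is at most $D+o(1)$. All but a fraction $O(1/L)$ of them have the following property.

**(W)** There is a function $G$ of $X$ such that $X-G-B$ is a Markov chain. There are functions $\beta$ and $\mathsf n$ of $G$, where $\beta$ is also a function of $B$, and $\mathsf n\ge0$ is an integer with $\mathbf E\,\mathsf n\le L^2$. Given $(\beta,\mathsf n)$, the variable $G$ has at most $|\mathcal X|Se^{\delta L}$ possible values.

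*Proof.* Cut the input into windows of length $L$, discarding the remainder. Choose a window uniformly, and condition on its position and on all earlier source symbols. This gives a mixture of window codes, and the chain rule for mutual information gives (1) without $C_\delta$.

Fix the conditioning. Let $O$ be the string emitted during the window, and let $\mathsf n$ be its length. Let $G$ consist of $O$, the state at the end of the window, and the last source symbol. Then $X-G-B$ is Markov. By Markov's inequality, $\mathbf E\,\mathsf n\le L^2$ except for a fraction $O(1/L)$ of the conditionings.

Let $\mathsf p(o)$ be the probability that $o$ is a prefix of $O$, and put
$$j=\left\lfloor\frac{-\log\mathsf p(O)}{\delta L}\right\rfloor\le\frac{\log(1/p_0)}{\delta}.$$
Append $j$ to $B$. This preserves the Markov chain and raises the excess by at most a constant $C_\delta$.

Let $\beta=(j,o)$, where $o$ is the shortest prefix of $O$ with $\mathsf p(o)\le e^{-j\delta L}$. The conditioning determines where $O$ begins in $B$, so $\beta$ is a function of $(B,j)$. Given $\beta$, the string $O$ extends $o$ and has $\mathsf p(O)>e^{-(j+1)\delta L}$. There are at most $e^{\delta L}$ such strings of each length. $\Box$

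The core of Theorem 1 is the following statement.

**Proposition 1.** Fix $R_0,\epsilon>0$. Put $\alpha=1$ if $F<\lambda D_{\max}$, and $\alpha=R_0/[2\log(1/p_0)]$ otherwise. There is $\eta>0$ such that the following holds for all large $L$. Suppose that a window code has $I(X;B)\ge R_0L$, and that some $\beta$, which is both a function of $X$ and a function of $B$, satisfies $I(X;B|\beta)\le\eta L$. Then
$$K\ge(\alpha/2-\epsilon)\log L .$$

Corollary 1 follows by taking $L=n$ and $B=\beta=Y^n$.

For the lower bound of Theorem 1, take $R_0=R(D)/2$, $\epsilon=\alpha/4$, $\delta=\eta/3$ and $L=\lceil(3/\eta)\log S\rceil$. For large $S$, property (W) gives
$$I(X;B|\beta)\le H(G|\beta)\le\log S+\delta L+O(\log L)\le\eta L .$$
Since $K\ge-C$, the mean of $I(X;B)$ over the mixture is at least $LR(D)-C$. As $I(X;B)\le L\log|\mathcal X|$, a fixed positive fraction of the window codes satisfy the hypotheses of Proposition 1. Thus $\bar K$ is at least a positive constant times $\log L$, and (1) gives the bound.

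Sections 3.3–3.5 prove Proposition 1. We may assume $K\le\log L$.

### 3.3 Local structure of nearly optimal codes

The *margins* of an interval $J$ are the two adjacent intervals of the same length. Their union is $\partial J$, and $J^+=J\cup\partial J$. A *random interval* has a position that is uniform over $(1-o(1))L$ values, independent of $(X,B)$, with $J^+\subseteq[1,L]$. Information quantities are computed at a fixed position, and $\mathbf E$ also averages over the position.

Let $K_J\ge-C$ be the excess of $(X_J,B,Y_J)$. Omitting nonpositive indices, define
$$\gamma_t(\ell)=H(X_t|X_{t-\ell}^{t-1},B)-H(X_t|X_1^{t-1},B),\qquad\gamma(\ell)=\frac1L\sum_t\gamma_t(\ell).$$
These quantities are nonnegative and nonincreasing in $\ell$.

**Lemma 2.**

(a) If $\ell_s\le L/\log L$ and $\ell_{s+1}\ge2\ell_s$ for all $s$, then $\sum_s\ell_s\gamma(\ell_s)\le C$.

(b) For a random interval of fixed length $\ell$, and large $L$,
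$$\mathbf EK_J\le C,\qquad\mathbf EI(X_J;X_{\partial J}|B)\le C,\qquad\mathbf EI(X_J;B)\ge R_0\ell-C .$$

(c) Let $J_1,\dots,J_k$ be disjoint intervals of length $\ell$ with union $U$. Suppose that their margins avoid $U$, and that all $J_i^+$ lie in an interval $\mathcal T$. Then
$$\mathbf E\,\mathsf D\Bigl(P_{X_U|X_{\mathcal T\setminus U},B}\Bigm\|\prod_iP_{X_{J_i}|X_{\partial J_i},B}\Bigr)\le\sum_{t\in\mathcal T}\gamma_t(\ell).$$

*Proof.* For a partition of $[1,L]$ into $N$ intervals, the definitions and the Markov property give
$$\Bigl[\sum_JH(X_J|B)-H(X|B)\Bigr]+\sum_JK_J=K+\sum_JH(X_J)-H(X)\le K+N\log|\mathcal X| .\tag{2}$$
In particular, the bracket is at most $K+CN$.

Use intervals of length $\ell\le2L/\log L$, with shorter end pieces, and average over the $\ell$ offsets. The bracket averages to $(L/\ell)\sum_{j<\ell}\gamma(j)$. Hence $\sum_{j<\ell}\gamma(j)\le C$ and $\mathbf EK_J\le C$. Part (a) follows from $\ell\gamma(\ell)\le2\sum_{\ell/2<j\le\ell}\gamma(j)$.

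The quantity $I(X_J;X_{\partial J}|B)$ is at most the sum of the conditional entropies of the three thirds of $J^+$, minus $H(X_{J^+}|B)$. Its mean is therefore at most $4\sum_{j<\ell}\gamma(j)$. Also, $\sum_JI(X_J;B)$ is at least $I(X;B)$ minus the bracket in (2). This proves (b).

For (c), cut $\mathcal T$ into pieces. Each $J_i$ together with its right margin is one piece, and every other site is a piece by itself. Given $B$, draw each piece from its true conditional law given the preceding $\ell$ sites of $\mathcal T$. The divergence of the true law from this approximation is at most $\sum_{t\in\mathcal T}\gamma_t(\ell)$. In the approximation, $x_{J_i}$ occurs in only one factor, so the conditional law of $X_U$ is the displayed product. Conditional divergence is at most total divergence. $\Box$

Put $\nu_J=P_{X_J|X_{\partial J},B}$ and $p_J=P_{X_J|X_{\partial J}}$. Call $J$ *$c$-active* if
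$$\sup_z\ \nu_J\bigl\{|\log(\nu_J/p_J)-z|\le c\bigr\}\le1-c .$$

**Lemma 3.** There are $c\in(0,1)$ and $\ell^*$ such that, for every fixed $\ell\ge\ell^*$ and large $L$, a random interval of length $\ell$ is $c$-active with probability at least $\alpha-\epsilon$.

*Proof. Step 1.* We find $\delta_0>0$ such that $\mathsf D(\nu_J\|p_J)\ge\delta_0\ell$ with probability at least $\alpha-\epsilon/2$.

By Lemma 2(b) and $I(X_J;X_{\partial J})\le2\log|\mathcal X|$, this divergence has mean at least $R_0\ell-C$. It never exceeds $(\ell+1)\log(1/p_0)$. This settles the case $F=\lambda D_{\max}$, with $\delta_0=R_0/3$.

If $F<\lambda D_{\max}$, let $P_J$ be the law of $X_J$, and let $f$ be its function from (F1). The quantity
$$\mathsf D(\nu_J\|P_J)+\lambda\mathbf E_{\nu_J}d(\cdot,Y_J)-\mathbf E_{\nu_J}f\tag{3}$$
is nonnegative by (F1). Its mean is at most $\mathbf EK_J+\mathbf EI(X_J;X_{\partial J}|B)+C$, which is bounded.

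Suppose that $\mathsf D(\nu_J\|p_J)<\delta_0\ell$. Since $p_J\le p_0^{-2}P_J$, fact (F2) shows that (3) is at least
$$\ell(\lambda D_{\max}-F)-C\sqrt{\ell(\delta_0\ell+C)} .$$
For small $\delta_0$ this grows linearly in $\ell$, so the supposition has probability $O(1/\ell)$.

*Step 2.* Call a law *regular* if changing one symbol changes its log-probability by at most $a_0=2\log(1/p_0)+2\lambda d_{\max}$. Regularity is preserved by marginalization, conditioning and mixing.

For the whole window, the laws $V_y\propto Pe^{f-\lambda d(\cdot,y)}$ are regular, and (F1) gives $\mathbf E\,\mathsf D(P_{X|B}\|V_Y)\le K+C$. Expand this divergence by the chain rule. The terms belonging to $J^+$ have mean total $O(\ell\log L/L)$. Average out the symbols to the left of $J^+$ by convexity, and then condition on the margins. It follows that $\nu_J$ is within mean divergence $o(1)$ of a regular law.

For fixed $\ell$, regular laws are bounded away from zero. So, with probability $1-o(1)$, $\nu_J$ is regular with $a_0+1$ in place of $a_0$.

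*Step 3.* Suppose that the conclusions of Steps 1 and 2 hold, and write $\iota=\log(\nu_J/p_J)$. Condition on every $g$-th site of $J$, where the constant $g$ is so large that these sites carry divergence at most $\delta_0\ell/2$. The remaining runs are independent under $p_J$. By tensorization of entropy (Han's inequality), some run has conditional divergence at least $\delta_0/2$ given all other sites.

Draw $x\sim\nu_J$, and obtain $x'$ by redrawing that run from its conditional law under $p_J$. Then $\mathbf E[\iota(x)-\iota(x')]$ is the symmetrized conditional divergence, so it is at least $\delta_0/2$. Also, $|\iota(x)-\iota(x')|\le C_g$, and the law of $x'$ is at most $C_g\nu_J$.

If $J$ were not $c$-active, we would get $\delta_0/2\le2c+C_g(1+C_g)c$. This fails for a small $c$ that does not depend on $\ell$. $\Box$

### 3.4 A Sperner-type inequality on a tree

Let $\mu$ be a probability distribution on a finite partially ordered set. Call $\sigma\ge0$ *admissible* if $\sum_{\omega\in A}\mu(\omega)\sigma(\omega)\le1$ for every antichain $A$. For example, $\sigma=M$ is admissible for the uniform law on a chain of $M$ points.

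**Lemma 4.** Let $1/\theta\ge3$ be an integer. There is a constant $C_\theta$ such that, whenever $\sigma_i$ is admissible for $(\Omega_i,\mu_i)$, $i=1,\dots,k$, the function
$$\frac{k^{1/2-\theta}}{C_\theta}\Bigl[\frac1k\sum_i\sigma_i(\omega_i)^\theta\,\mathbf 1\{\sigma_i(\omega_i)\ge k^\theta\}\Bigr]^{1/\theta}\tag{4}$$
is admissible for the product order and the product law.

*Proof.* Put $u=k^{-\theta}$, and replace $\sigma_i$ by zero wherever it is below $1/u$. By the weighted form of Dilworth's theorem [14], admissibility gives a random chain $\mathcal C_i$ that contains each point $\omega$ with probability $\mu_i(\omega)\sigma_i(\omega)$. Represent the points of a chain by consecutive segments of lengths $1/\sigma_i(\omega)\le u$.

Draw independent pairs $(C_i,\omega_i)$ as follows. A pair $(\mathsf c,\omega)$ with $\omega\in\mathsf c$ has probability $\Pr\{\mathcal C_i=\mathsf c\}/\sigma_i(\omega)$. If $\sigma_i(\omega)=0$, the pair $(\{\omega\},\omega)$ has probability $\mu_i(\omega)$. Then $\omega_i\sim\mu_i$.

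When $\sigma_i>0$, call $i$ *central* if the parts of $C_i$ strictly above and strictly below $\omega_i$ both have length at least $u$. Otherwise call it *peripheral*. The peripheral points of any chain have total length at most $4u$, so $i$ is peripheral with probability at most $4u$.

Consider the function equal to $+1$ on the upper half of $C_i$ and $-1$ on its lower half. Let $\xi_i$ be its average over the segment of $\omega_i$, with $\xi_i=0$ if $\sigma_i=0$. Given the chains, the $\xi_i$ are independent and centered, and $|\xi_i|\le1$.

Let $A$ be an antichain, and let $U$ be the upper set that its points in the grid $\prod_iC_i$ generate in that grid. On each line in direction $i$, the set $U$ is an upper part of $C_i$, over which the sign function has nonnegative integral. If the line meets $A$, that part begins exactly at the point of $A$. If this point is central, the integral is at least $u$. Therefore
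$$u\,\mathbf E\Bigl[\mathbf 1_A\sum_{i\text{ central}}\sigma_i\Bigr]\le\mathbf E\Bigl[\mathbf 1_U\sum_i\xi_i\Bigr]\le\sqrt k .\tag{5}$$

Let $N$ be the number of peripheral indices. By Hölder's inequality,
$$\Bigl[\frac1k\sum_i\sigma_i^\theta\Bigr]^{1/\theta}\le2^{1/\theta}\Bigl[\frac1k\sum_{i\text{ central}}\sigma_i+\Bigl(\frac Nk\Bigr)^{1/\theta-1}\frac1k\sum_i\sigma_i\Bigr].$$
Multiply by $\mathbf 1_A$ and take expectations. By (5), the first term in the bracket contributes at most $k^{\theta-1/2}$.

For the second term, use $N\le N_{-i}+1$, where $N_{-i}$ omits index $i$. Sections of $A$ are antichains, so the conditional mean of $\mathbf 1_A\sigma_i$ given the other pairs is at most one. The variable $N_{-i}$ is a sum of independent indicators with mean at most $4uk$, and $uk\ge1$. The contribution is thus $O_\theta(u^{1/\theta-1})=O_\theta(k^{\theta-1})$. $\Box$

Now take a complete $k$-ary tree of depth $r$, with the leaves at level $0$. Each leaf $J$ carries a finite set $\Omega_J$. At a *live* leaf, this set is a chain with ranks $1,\dots,M$. At any other leaf, no two distinct elements are comparable.

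For a node $v$, let $\Omega_v$ be the product of the sets of the leaves below it. Write $\omega\preceq\omega'$ in $\Omega_v$ if both of the following hold:

- $\omega\le\omega'$ at every leaf.
- For every $s$ and every level-$s$ node of the subtree rooted at $v$, the total rank increase below that node is either zero or at least $2^s$.

Let $\mu_v$ be a law on $\Omega_v$. Assume that it is uniform at the leaves, and that at the other nodes it has a density $\Lambda_v$ with respect to the product of the children's laws.

**Lemma 5.** Let $0<\epsilon<1/2$. For all large $k$ and every $b>0$, there is $M$, independent of $r$, with the following property. The root has an admissible function $\sigma$ with
$$\sigma(\omega)\ge k^{(1/2-\epsilon)r}$$
at every $\omega$ of positive probability for which at least a fraction $\epsilon$ of the leaves $J$ are live and satisfy
$$\sum_{v\text{ above }J}(\log\Lambda_v(\omega)-1)^+\le b .\tag{6}$$

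*Proof.* Fix $\theta<\epsilon/2$ with $1/\theta$ an integer. Put $\sigma_J=M$ at live leaves and $\sigma_J=0$ at the others. At an internal node, let $\sigma_v$ be the function (4) divided by $2\Lambda_v$, and zero where $\mu_v=0$.

Two successive strict steps in the product of the children's orders make a step in the parent's order. So an antichain of $\Omega_v$ is a union of two antichains of the product order, and $\sigma_v$ is admissible by Lemma 4.

Put $\kappa=2eC_\theta k^{\theta-1/2}$ and $\Lambda'_v=\max\{1,\Lambda_v/e\}$. For large $k$, we have $\kappa\le k^{\epsilon-1/2}$ and $\kappa^\theta\le1/2$. By construction,
$$(\Lambda'_v)^{-\theta}\,\frac1k\sum_{w\text{ child of }v}\sigma_w^\theta\le k+\kappa^\theta\sigma_v^\theta .$$
Let $m_s$ be the average, over the level-$s$ nodes $w$, of $\sigma_w^\theta\prod_{v\text{ above }w}(\Lambda'_v)^{-\theta}$. Then $m_{s-1}\le k+\kappa^\theta m_s$, and hence
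$$\epsilon(Me^{-b})^\theta\le m_0\le2k+\kappa^{\theta r}\sigma^\theta .$$
Choose $M$ so that the left side is at least $2k+1$. Then $\sigma\ge\kappa^{-r}$. $\Box$

### 3.5 Proof of Proposition 1

Let $\epsilon$ be small. We choose constants in the order $k,b,M,h,k',\tau,\eta$, and then let $L\to\infty$. Take $k$ large, $b=Ck/\epsilon$ with a sufficiently large $C$, and $M$ from Lemma 5. Choose $h$ so that
$$2ekMe^{-h/2}\le1/2 .\tag{7}$$

**The tree.** By Lemma 2(a), one of the lengths $\ell'=2^i\ell^*$, $0\le i\le C/\tau$, satisfies $\ell'\gamma(\ell')\le\tau$. Put $\ell_s=(2k+1)^s(2k'+1)\ell'$, and let $r$ be the largest index with $\ell_r\le L/\log L$.

The root $v_*$ is a random interval of length $\ell_r$. Divide each internal node into $2k+1$ equal parts, and take the even-numbered parts as its children. Divide each leaf $J$ into $2k'+1$ equal parts. Call the even-numbered parts *cells*, and denote their union by $J^\circ$. All sites of $[1,L]$ outside the cells are *frozen*. In particular, the margins of all nodes and cells are frozen.

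**The leaves.** Let $\hat\nu_J$ be the law of $X_{J^\circ}$ given $B$ and the frozen symbols in $J^+$. Let $\hat p_J$ be the product of the laws $p_{\rm cell}$ over the cells of $J$, and put $\iota_J=\log(\hat\nu_J/\hat p_J)$. By Lemma 2(c), the divergence $\zeta_J$ of $\hat\nu_J$ from $\prod\nu_{\rm cell}$ has mean at most $12k'\tau$.

By Lemma 3, with probability at least $\alpha-2\epsilon$, at least $\epsilon k'$ cells of $J$ are $c$-active. The Kolmogorov–Rogozin inequality [15] says the following. If $N$ terms of an independent sum each put mass at most $1-c$ on every interval of length $2c$, then the sum puts mass at most $Ca/(c^{3/2}\sqrt N)$ on every interval of length $a\ge2c$.

We apply this to $\sum\log(\nu_{\rm cell}/p_{\rm cell})$ under the product law. The log-density of $\hat\nu_J$ with respect to that law exceeds one in absolute value with $\hat\nu_J$-probability at most $e\zeta_J$. Therefore, when $\epsilon k'$ cells are active,
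$$\sup_z\hat\nu_J\{|\iota_J-z|\le h\}\le\frac{C(h+1)}{c^{3/2}\sqrt{\epsilon k'}}+e\zeta_J .\tag{8}$$
Choose $k'$ so that the first term is at most $\epsilon/M^2$.

**Replacing $B$ by $\beta$.** All leaves lie on one grid of intervals of length $\ell_0$ and spacing $2\ell_0$. Mark each grid interval with $J^+\subseteq[1,L]$ independently with probability $\epsilon$. Let $Z_J$ consist of the symbols in $(J')^+$ for all marked $J'$ to the left of $J$.

Let $\pi_J$ be the law of $X_{J^\circ}$ given $\beta$, $Z_J$ and the frozen symbols in $J^+$. Define $\pi'_J$ in the same way with $B$ in place of $\beta$. By the chain rule,
$$\sum_{J\text{ marked}}I(X_{J^+};B|\beta,Z_J)\le\eta L .$$
The term of $J$ does not depend on the mark of $J$. Averaging over the marks and the position gives
$$\mathbf E\,\mathsf D(\pi'_J\|\pi_J)\le3\ell_0\eta/\epsilon .$$
Since $Z_J$ lies to the left of $J$, we also have
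$$\mathbf E\,\mathsf D(\pi'_J\|\hat\nu_J)\le\mathbf E\sum_{t\in J^+}\gamma_t(\ell')\le12k'\tau .$$
By Pinsker's inequality, taking $\tau$ and then $\eta$ small makes the three laws arbitrarily close in mean total variation.

**The lists.** At each unmarked leaf, independently, form a list of $M$ strings. Put $X_{J^\circ}$ at a uniformly random index $\omega_J$, and fill the other places with independent draws from $\hat\nu_J$. At a marked leaf, the list consists of $X_{J^\circ}$ alone.

Declare a leaf live if it is unmarked, every entry satisfies $\hat\nu_J\le2\pi_J$, and the values of $\iota_J$ on the entries differ pairwise by at least $h$. At a live leaf, let the rank increase as $\iota_J$ decreases. By (8) and the preceding paragraph, for small $\tau$ and $\eta$, a leaf is live with probability at least $\alpha-5\epsilon$.

Let $\mathcal E$ consist of the position, the marks, $B$, all frozen symbols and all lists. It determines every $Z_J$, and hence the live leaves and their orders. Given $\mathcal E$, each index vector $\omega'$ specifies a source string $x(\omega')$, and $X=x(\omega)$.

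For a node $v$, let $\mu_v$ be the law of the indices below $v$ given the position, the marks, $B$, the frozen symbols in $v^+$ and the lists below $v$. At a leaf this law is uniform.

The frozen symbols, lists and indices within a child $w$ are generated from $X_w$ by a channel that depends only on $(X_{\partial w},B)$. These channels act independently on different children. Data processing, the chain rule and Lemma 2(c) therefore give, at level $s\ge1$,
$$\mathbf E(\log\Lambda_v-1)^+\le\mathbf E\log\Lambda_v\le12k\,\ell_{s-1}\gamma(\ell_{s-1}).$$
The first inequality uses $z(\log z-1)^+\le z\log z-z+1$.

By Lemma 2(a), the sum in (6) has mean at most $Ck$. So a leaf is live and satisfies (6) with probability at least $\alpha-6\epsilon$. Lemma 5 now gives
$$\Pr\{\sigma(\omega)\ge\sigma^*\}\ge\alpha-7\epsilon,\qquad\sigma^*=k^{(1/2-\epsilon)r}.\tag{9}$$

**The antichain.** Let $A$ be the set of maximal elements of $\{\omega':\beta(x(\omega'))=\beta\}$. Since $\beta$ is a function of $B$, this antichain is determined by $\mathcal E$. We claim that
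$$\Pr\{\omega\notin A\}\le2^{-r}.\tag{10}$$

Fix the position and the marks. Suppose that $\omega'\succ\omega$ has the same value of $\beta$, and write $x=x(\omega)$ and $x'=x(\omega')$. Let $U$ be the set of changed leaves, and let $N>r$ be the number of nodes on their paths to the root. If the total rank increase is $j$, at most $j/2^s$ of these nodes are at level $s$. So $j\ge N/2$, and
$$\sum_{J\in U}\bigl[\iota_J(x_{J^\circ})-\iota_J(x'_{J^\circ})\bigr]\ge hN/2 .$$
Under the source law, the cells are independent given the frozen symbols. Together with liveness, this gives
$$P(x)\prod_{J\in U}\hat\nu_J(x'_{J^\circ})\le2^Ne^{-hN/2}\,P(x')\prod_{J\in U}\pi_J(x_{J^\circ}).\tag{11}$$

Fix $U$ and, at each of its leaves, one of the $M-1$ extra draws. The probability that they produce such an $x'$ is the sum of the left side of (11), weighted by the conditional law of $B$ given $x$, over all qualifying values of $x$, $x'$ and $B$.

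On the right side, $\pi_J$ depends only on $\beta(x)=\beta(x')$ and on symbols common to $x$ and $x'$. Summing over $B$, then over $x$, and then over $x'$ bounds the probability by $2^Ne^{-hN/2}$.

There are at most $(ek)^N$ subtrees with $N$ nodes that contain the root, and at most $M^N$ choices of draws for each. Now (7) gives (10).

**Conclusion.** The set $A\cap\{\sigma\ge\sigma^*\}$ has $\mu_{v_*}$-measure at most $1/\sigma^*$. By (9) and (10), it contains $\omega$ with probability at least $\alpha-8\epsilon$. Data processing gives
$$(\alpha-8\epsilon)\log\sigma^*-\log2\le\mathbf E\,\mathsf D(P_{\omega|\mathcal E}\|\mu_{v_*})\le\mathbf EI(X_{v_*};X_{[1,L]\setminus v_*}|B)\le K+C .$$
For the middle inequality, note that the divergence is the conditional information between $\omega$ and the symbols outside $v_*^+$, and that the lists and indices are generated from $(X_{v_*^+},B)$. The last inequality is (2) for three intervals. Finally,
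$$\log\sigma^*=\left(\tfrac12-\epsilon\right)\frac{\log k}{\log(2k+1)}\,(1-o(1))\log L .$$
Since $\epsilon$ can be arbitrarily small and $k$ arbitrarily large, Proposition 1 follows. $\Box$

### 3.6 The lower bound of Theorem 2

Fix $\epsilon>0$, and take $L=(1+\epsilon)(\log S)/H^*+O(1)$. Here $H^*\ge R(D)>0$. By Lemma 1, it suffices to prove
$$K\ge\left(\tfrac12-o(1)\right)\log L$$
for window codes with property (W) and small $\delta$. Assume again that $K\le\log L$.

**A product reference law.** In both cases there are a positive channel $V(a|y)$ and a penalty $\psi(y)\ge0$ such that, with $V_y=\prod_tV(\cdot|y_t)$,
$$\mathbf E\,\mathsf D(P_{X|B}\|V_Y)+\mathbf E\sum_t\psi(Y_t)\le K+C .\tag{12}$$
In case (a), take $V(a|y)=P(a)e^{f(a)-\lambda d(a,y)+\psi(y)}$, where $f$ is the single-letter function of (F1) and $\psi$ normalizes. In case (b), take the symmetric channel with error probability $D$ and $\psi=0$, and use $F=\bar H+\log(1-D)$.

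In case (b), fix a large $g$, take $L\equiv1\pmod g$, and let $\Sigma$ consist of the symbols at sites $1,g+1,\dots,L$. From now on, a *letter* is a run between two of these sites. In case (a), $\Sigma$ is empty and letters are single symbols.

Given $\Sigma$, the letters $X_i$ are independent, with laws $p_i$ from a finite family of positive laws. Inequality (12) remains true for the letters when $\Sigma$ is added to the conditioning. Put $\rho_i(a,y)=V(a|y)/p_i(a)$. The equations
$$\sum_yQ(y)\rho_i(a,y)=1\quad\text{for all letters }a\tag{13}$$
have exactly one nonnegative solution $Q_i$ supported on $\{\psi=0\}$.

- In case (a), each solution gives a minimizing test channel $Q(y)\rho_i(a,y)$, and that channel is unique.
- In case (b), $V$ is invertible, and $Q_i$ is the law of the channel input on the run given the two adjacent source symbols. It is positive because $D<D_c$.

Put $W_i(y|a)=Q_i(y)\rho_i(a,y)$. Then $W_i(\cdot|a)=W_i(\cdot|a')$ exactly when $T(a)=T(a')$, where $T$ is the identity in case (b).

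**Emitting or forgetting.** For each string $x$, draw $\phi(x)$ from the source law conditioned on having the same $(G,\Sigma)$ as $x$. The map $\phi$ is independent of $(X,B)$. Put $X'=\phi(X)$. By (W), the pairs $(X',B)$ and $(X,B)$ have the same law.

We define a bounded number of sets of strings, depending on $(B,\Sigma,\phi)$. The first describes emitting:
$$E_0=\bigl\{x:\Pr\{\beta(X)=\beta(x)\,|\,\Sigma\}\le e^{-\delta L}\bigr\}.$$
The others detect forgetting. For $z=(p,a,a',a'')$ with $a''\ne a$, let $\mathcal I_z(x)=\{i:p_i=p,\ x_i=a,\ \phi(x)_i=a'\}$ and
$$E_z=\Bigl\{x:\Bigl|\sum_{i\in\mathcal I_z(x)}\Bigl(\frac{\rho_i(a'',Y_i)}{\rho_i(a,Y_i)}-1\Bigr)\Bigr|\ge\delta L\Bigr\}.$$

We claim that, for large $g$ and then small $\delta$, the string $X$ lies in one of these sets with probability $1-o(1)$.

The ratio $P(x|B,\Sigma)/\prod_ip_i(x_i)$ takes the same value at $X$ and $X'$. By (12), $\mathbf E\,|\log[P(X|B,\Sigma)/V_Y(X)]|=O(\log L)$. So, with probability $1-o(1)$,
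$$\Bigl|\sum_i\log\frac{\rho_i(X_i,Y_i)}{\rho_i(X'_i,Y_i)}\Bigr|\le\delta L,\qquad\#\{t:\psi(Y_t)>0\}\le\delta L,\qquad\mathsf n\le L^3 .\tag{14}$$

Suppose that (14) holds and that $X$ lies in no $E_z$. Then $T(X)$ and $T(X')$ differ in at most $\delta'L$ places, where $\delta'\to0$ as $\delta\to0$. To see this, take any limit of the joint types of $(p_i,X_i,X'_i,Y_i)$ as $\delta\to0$. In the limit, the conditional law of $y$ given $(p,a,a')$, divided by $\rho(a,y)$, solves (13). That law is therefore $W(\cdot|a)$. The first condition of (14) then says that $\mathsf D(W(\cdot|a)\|W(\cdot|a'))$ has mean zero.

If also $X\notin E_0$, property (W) places $(G,\Sigma)$ in a fixed set of at most
$$|\mathcal X|^{L/g+2}(L^3+1)\,Se^{2\delta L}$$
values. With probability $1-o(1)$, the string $T(X)$ is typical, in the sense that its probability is at most $e^{-L(H^*-\delta)}$. Given $(G,\Sigma)$, the strings $X$ and $X'$ are independent. The probability that all these conditions hold together is thus at most the displayed count, times the volume of a Hamming ball of radius $\delta'L$, times $e^{-L(H^*-\delta)}$. By the choice of $L$, this tends to zero. The claim follows.

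**Both are costly.** Let $\Gamma$ redraw each letter independently from $p_i$ with probability $q=(\log L)^2/L$. Then $\Gamma^j$ redraws it with probability $q_j=1-(1-q)^j$. Put
$$M=\lfloor\sqrt L/(\log L)^3\rfloor .$$
Given $(B,\Sigma,\phi)$, draw $U_0\sim V_Y$ and $U_{s+1}\sim\Gamma(\cdot|U_s)$. Let $V^s$ be the conditional law of $U_s$.

For $s<M$, we have $q_s\le1/(\sqrt L\log L)$. Under $V_Y$, the variable $\Phi=\log(V_Y/V^s)$ is a sum of independent terms of size $O(q_s)$ and mean $O(q_s^2)$. Hoeffding's lemma gives $\log\mathbf E_{V_Y}e^{\Phi\log L}=O(1)$. By (12) and the variational formula for divergence, $\mathbf E\Phi(X)\le O(1)$. Hence
$$\mathbf E\,\mathsf D(P_{X|B,\Sigma}\|V^s)\le K+O(1)\qquad(s<M).\tag{15}$$

For each of our sets $E$, let $E'$ be the part on which $V^s(x)\le L^2P(x|B,\Sigma)$ for all $s<M$. This removes probability at most $M/L^2$ under the true law. We show that
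$$\Pr\{U_s\in E',\ U_{s+j}\in E'\}\le L^{-2}\qquad(0\le s<s+j<M).\tag{16}$$
Draw $\tilde X\sim\Gamma^j(\cdot|X)$. On $\{U_s\in E'\}$, the conditional law of $(U_s,U_{s+j})$ is at most $L^2$ times that of $(X,\tilde X)$. The latter pair is exchangeable given $(\Sigma,\phi)$.

For $E_0'$, both strings have positive posterior probability. They therefore lie in the same level set $\mathcal A$ of $\beta$, and $P(\mathcal A|\Sigma)\le e^{-\delta L}$. Hypercontractivity for product spaces [16, Ch. 10] gives
$$\Pr\{X,\tilde X\in\mathcal A\,|\,\Sigma\}\le P(\mathcal A|\Sigma)^{1+c'q},$$
where $c'>0$ depends only on the least letter probability. Summing over $\mathcal A$ bounds the left side of (16) by $L^2e^{-c'\delta(\log L)^2}$.

For $E_z'$ and a pair of strings $(u,w)$, put
$$\mathsf N=\#\{i\in\mathcal I_z(w):u_i=a''\},\qquad\bar{\mathsf N}=q_jp(a'')\,|\mathcal I_z(w)| .$$
For the pair $(X,\tilde X)$, given $(\tilde X,\Sigma,\phi)$, the count $\mathsf N$ is binomial with mean $\bar{\mathsf N}$. For the pair $(U_s,U_{s+j})$, given $(U_{s+j},B,\Sigma,\phi)$, Bayes' rule shows that $\mathsf N$ is a sum of independent indicators with means
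$$(1+o(1))\,q_jp(a'')\frac{\rho_i(a'',Y_i)}{\rho_i(a,Y_i)} .$$
If $U_{s+j}\in E_z$, the total mean differs from $\bar{\mathsf N}$ by at least $(1-o(1))\delta Lq_jp(a'')$. All these means are $O(Lq_j)$, and $Lq_j\ge(\log L)^2$.

Split the event in (16) according to whether $|\mathsf N-\bar{\mathsf N}|\le\delta Lq_jp(a'')/2$. If so, apply Chernoff's bound to $(U_s,U_{s+j})$. If not, apply it to $(X,\tilde X)$ and pay the factor $L^2$. The total is $L^2e^{-\Omega((\log L)^2)}$, which proves (16).

By (16) and Bonferroni's inequality, $\sum_{s<M}\Pr\{U_s\in E'\}\le2$ for each set. So, for some $s$, the union of the sets $E'$ contains $U_s$ with probability $O(1/M)$. It contains $X$ with probability $1-o(1)$. Data processing in (15) gives
$$K\ge(1-o(1))\log M=\left(\tfrac12-o(1)\right)\log L .\qquad\Box$$

### 3.7 Proof of Corollary 2

Drive the cascade by the source, and observe it at the ends of its blocks. The two encoder states and the last source symbol form a finite Markov chain, which we restrict to its reachable states. In each closed communicating class, the output rate converges almost surely, and in mean, to a constant.

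By information losslessness, this constant is at least $\limsup_nH(Y^n)/n$. The lower bounds proved above allow any row of the transition matrix as the initial law. They therefore apply with $B=Y^n$, the output of the first stage.

Fix any rate below the resulting bound. As $N\to\infty$ through multiples of the block length, the $N$-strings that are encoded below that rate from some reachable state have probability tending to zero. Their limiting frequency among the $N$-blocks of a normal sequence equals this probability. The corollary follows. $\Box$

### 3.8 Achievability

Take an optimal test channel for blocks of length $L$, with information density $i$ and mutual information $I=\mathbf E\,i$. By [9], $I\le LR(D)+C$. In case (a), take the product channel, which depends on the input only through $T$.

The Poisson functional representation [17], [18] provides a random codebook, independent of $X$, and an index $\mathsf J$ determined by the codebook and the conditional law of $Y$ given $X$. The selected codeword has that conditional law, and
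$$\mathbf E[\mathsf J\,|\,X,Y]\le1+e^{i}.$$
Let $\mathsf t=\lceil\max\{\log\mathsf J,i\}\rceil\ge i$. Since $\mathbf Ee^{-i}\le1$,
$$\mathbf E(\mathsf t-i)\le1+\mathbf E\log(1+\mathsf Je^{-i})\le1+\log3 .$$
An integer variable with mean absolute deviation $a$ from a constant has entropy at most $\log(1+a)+O(1)$. Therefore
$$H(\mathsf J)\le\mathbf E\,\mathsf t+H(\mathsf t)\le I+\log\bigl(1+\mathbf E|i-I|\bigr)+O(1).$$

In general, $\mathbf E|i-I|=O(L)$, so the overhead is $\log L+O(1)$. In cases (a) and (b), the density $i=\sum_t\log V(X_t|Y_t)-\log P(X)$ has variance $O(L)$, so the overhead is $\frac12\log L+O(1)$. For memoryless channels this saving was noted in [6].

It remains to build a finite-state machine. By Carathéodory's theorem, a mixture of three fixed codebooks has the same mean output entropy and distortion. Give each an optimal prefix code, and alternate among them with a counter, rounding the frequencies to multiples of $L^{-3}$.

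Outside case (a), let $T$ be the identity and $H^*=\bar H$. The encoder stores the $T$-image of the current block prefix as long as its probability is at least $e^{-L(H^*+\delta)}$. There are at most $e^{L(H^*+\delta)}$ such prefixes of each length. Otherwise it records an overflow, which has exponentially small probability. At the end of the block it sends a one-bit overflow flag, followed by the codeword if there was no overflow.

Rounding and overflow raise the per-letter distortion by $O(L^{-3})$. To compensate, send the best reproduction of each symbol, uncoded, in a fraction $L^{-2}$ of the blocks. Since $D>D_{\min}$, this restores the constraint at a rate cost of $O(L^{-2})$.

The machine has at most $L^{O(1)}e^{L(H^*+\delta)}$ states. Take the largest $L$ for which this is at most $S$, let $S\to\infty$, and then let $\delta\to0$. This proves the upper bounds of Theorems 1 and 2. $\Box$

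## 4. Conclusion

For finite-alphabet Markov sources with positive transitions, finite additive distortion measures and interior distortion levels, we have established the following.

1. The least redundancy of an $S$-state encoder with an unrestricted decoder is of order $\log\log S/\log S$.
2. Its coefficient is half the entropy rate for Hamming distortion below the critical level. For memoryless sources with a unique optimal test channel at the given slope, it is half the entropy of the minimal sufficient statistic.
3. In the cascade model of [1], the same lower bounds hold on every normal sequence, and they depend only on the size of the reproduction stage.
4. Block codes under expected distortion lose at least $(\frac12-o(1))\frac{\log n}{n}$, unless $R$ is affine on $[D,D_{\max}]$.

Outside cases (a) and (b), we have determined only the order of the finite-state redundancy. Its coefficient above the critical distortion remains open.

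## References

[1] N. Merhav, "Lossy compression of individual sequences revisited: Fundamental limits of finite-state encoders," arXiv:2401.01779, 2024.

[2] J. Ziv and A. Lempel, "Compression of individual sequences via variable-rate coding," *IEEE Trans. Inf. Theory*, 1978.

[3] J. Ziv, "Distortion-rate theory for individual sequences," *IEEE Trans. Inf. Theory*, 1980.

[4] R. J. Pilc, "The transmission distortion of a source as a function of the encoding block length," *Bell Syst. Tech. J.*, 1968.

[5] Z. Zhang, E.-H. Yang and V. K. Wei, "The redundancy of source coding with a fidelity criterion, Part I: Known statistics," *IEEE Trans. Inf. Theory*, 1997.

[6] S. M. Sriramu and A. B. Wagner, "Optimal redundancy in exact channel synthesis," arXiv:2401.16707, 2024.

[7] Y. Fan, "Exact redundancy under average and almost-sure distortion constraints," arXiv:2611.19729, 2026.

[8] R. M. Gray, "Rate distortion functions for finite-state finite-alphabet Markov sources," *IEEE Trans. Inf. Theory*, 1971.

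[9] A. D. Wyner and J. Ziv, "Bounds on the rate-distortion function for stationary sources with memory," *IEEE Trans. Inf. Theory*, 1971.

[10] B. Krishnamachari, "A block hierarchy for rate-distortion and dispersion of binary Markov sources," arXiv:2603.07435, 2026.

[11] O. Shayevitz, E. Meron, M. Feder and R. Zamir, "Delay and redundancy in lossless source coding," arXiv:1012.4225.

[12] T. Berger, *Rate Distortion Theory*, Prentice-Hall, 1971.

[13] K. Marton, "Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration," *Ann. Probab.*, 1996.

[14] R. P. Dilworth, "A decomposition theorem for partially ordered sets," *Ann. of Math.*, 1950.

[15] B. A. Rogozin, "An estimate for concentration functions," *Theory Probab. Appl.*, 1961.

[16] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[17] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

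[18] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, 2021.

[19] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, 1945.

[20] H. Kesten, "A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions," *Math. Scand.*, 1969.

[21] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[22] R. Eldan and J. R. Lee, "Regularization under diffusion and anticoncentration of the information content," *Duke Math. J.*, 2018.
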